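# SUBOPTIMALITY BOUNDS FOR INDEX POLICIES IN DUAL SPEED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study restless bandits with one server, $N$ finite-state projects, discount factor $\beta$ and active rewards in $[0,1]$. A passive project earns nothing and follows its active dynamics at a state-dependent speed of at most $\varepsilon$. Whittle's index policy is shown to lose at most $3(N-1)\{\varepsilon/(1-\beta)+\varepsilon^2/(1-\beta)^2\}$. This removes a factor of order $1/(1-\beta)$ from the first-order bound of Glazebrook, Niño-Mora and Ansell. For fixed $N$ and $\beta$, the loss is at most $(N-1)\varepsilon$ times the reward earned, plus $O(\varepsilon^2)$, and no coefficient smaller than $N-1$ serves for all $\beta$. For $\beta\ge\frac12$, the worst-case loss is determined up to a factor $O(\log(2+\varepsilon/(1-\beta)))$. The Gittins index policy, which disregards passive movement, is within a factor $1+(N-1)\varepsilon$ of optimal in this class.

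*Keywords:* Conservation laws; dual speed bandit; Gittins index; suboptimality bound; Whittle index

AMS 2020 Subject Classification: Primary 90B36; Secondary 90C40, 93E20

## 1. Introduction

Gittins (1979) showed that a single server is optimally shared among competing projects by means of a priority index, provided that rewards are discounted and unattended projects stand still. Whittle (1988) allowed unattended projects to move, and proposed an index for such *restless bandits*. Since the general problem is PSPACE-hard (Papadimitriou and Tsitsiklis (1999)), it matters how much reward his policy gives away.

Much of the theory lets the numbers of projects and servers grow together; see Weber and Weiss (1990), Verloop (2016) and the survey by Niño-Mora (2023). Guha *et al.* (2010) obtain constant-factor guarantees for related policies in certain average-reward models. Ghosh *et al.* (2023) show that indexability alone does not prevent poor performance.

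The closest work to ours is that of Glazebrook, Niño-Mora and Ansell (2002), hereafter GNA. In their *dual speed* model, a passive project follows its active dynamics at a speed of at most $\varepsilon$. With $N$ projects, discount factor $\beta$ and largest reward 1, their Theorem 2 bounds the loss of the index policy by

$$
\frac{2(N-1)\beta\varepsilon}{(1-\beta)^2}+\{\text{a further nonnegative term of order }\varepsilon\}+O(\varepsilon^2). \tag{1}
$$

We know of no later improvement for this class. Total rewards are at most $1/(1-\beta)$, so the first term of (1) is informative only when $(N-1)\varepsilon$ is small compared with $1-\beta$.

We show that the correct first-order term is of order $(N-1)\varepsilon/(1-\beta)$, and we find its best constant as $\beta\to1$. We use the conservation laws of Bertsimas and Niño-Mora (1996), Niño-Mora (2001) and GNA, along with the product formula of Whittle (1980). The gain comes from integrating over index levels along the trajectory of one policy, whereas GNA optimise at each level separately.

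Section 2 sets out the model, and Section 3 evaluates policies at a fixed index level. Section 4 gives an explicit bound valid at all speeds (Theorem 1) and a first-order bound (Theorem 2). Lower bounds follow in Section 5 (Theorem 3). For $\beta\ge\frac12$ they match the upper bounds up to constants when $\varepsilon=O(1-\beta)$. At higher speeds a logarithmic gap remains, which we have not closed. Section 6 shows that the Gittins index policy can have a much smaller worst-case loss than Whittle's (Theorem 4).

## 2. The dual speed restless bandit problem

There are $N\ge2$ projects, which occupy disjoint parts of a finite state space $E$. At each epoch $t=0,1,\dots$, exactly one project $m=m(t)$ is active. In state $i$ it earns $\beta^tr_i$, where $0<\beta<1$, and moves according to a transition matrix $P$. The other projects earn nothing and move independently according to

$$
P^0_{ij}=\varepsilon_iP_{ij}+(1-\varepsilon_i)\mathbf 1\{i=j\},\qquad 0\le\varepsilon_i\le\varepsilon\le1. \tag{2}
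$$

We take $0\le r_i\le1$. An increasing affine change of the rewards transforms the indices in the same way, so this is only a normalisation. Throughout,

$$
k=N-1,\qquad \delta=1-\beta,\qquad \rho=\beta\varepsilon/\delta .
$$

The initial state is arbitrary. We write $R^u$ for the expected reward of a stationary policy $u$ and $R^{\rm opt}$ for its maximum. For a function $f$ on $E$, $f_n(t)$ or simply $f_n$ denotes its value at the current state of project $n$. Conditional expectation given the history at $t$ is $\mathbb E_t$, and $\beta^\infty=0$.

Fix $S\subseteq E$ and put $U=E\setminus S$. Let $V_i$ be the expected discounted time spent in $U$ by a lone project which starts at $i$ and is active exactly when in $U$. Define

$$
A_i=A_i^S=1+\beta(PV)_i-\beta(P^0V)_i,\qquad v_i=\delta V_i,\qquad w_i=1-v_i,\qquad c_i=A_i\mathbf 1\{i\in S\}. \tag{3}
$$

Both $v_i$ and $w_i$ lie in $[0,1]$. The formulae for $A_i$ in the next lemma are those of GNA, (21) and (22).

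**Lemma 1.** (a) *For all $i$, $\;w_i=\beta(Pw)_i+\delta c_i$.*

(b) *If $i\in U$, then $w_i\le\beta$, $\;A_i=\varepsilon_i+(1-\varepsilon_i)v_i\in[v_i,1]$ and $(P^0w)_i=w_i+\delta\varepsilon_iw_i/\beta$.*

(c) *If $i\in S$ and $b_i=\beta(Pv)_i/(\delta+\beta\varepsilon_i)$, then*

$$
v_i=\varepsilon_ib_i\le\rho,\qquad A_i=1+(1-\varepsilon_i)b_i,\qquad 0\le b_i\le\beta A_i,\qquad (P^0w)_i=w_i-\delta v_i/\beta .
$$

*Proof.* We have $V=1+\beta PV$ on $U$ and $V=\beta P^0V$ on $S$. Hence $V=1-c+\beta PV$ everywhere, which is (a). By (2), $A_i=1+(1-\varepsilon_i)\beta(PV-V)_i$. On $U$ we have $\beta(PV-V)=-w$ and $Pw=w/\beta$, giving (b).

On $S$, the equation $V=\beta P^0V$ gives the formula for $P^0w$. It also gives $v_i=\varepsilon_i\beta(PV-V)_i$, from which $\beta(PV-V)_i=b_i$. Finally, $(\delta+\beta\varepsilon_i)b_i\le\beta$ implies $v_i\le\rho$ and rearranges to $b_i\le\beta A_i$. ∎

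All the $A_i^S$ are positive, so Whittle's indices $G_i$ are produced by the adaptive greedy algorithm (Niño-Mora (2001); GNA, Section 2). This starts from $S_{|E|}=E$. For $j=|E|,\dots,1$, it computes

$$
y_j=\max_{i\in S_j}\frac{r_i-\sum_{l>j}A_i^{S_l}y_l}{A_i^{S_j}},
$$

gives a maximiser the index $\sum_{l\ge j}y_l$, and removes it to form $S_{j-1}$. The indices emerge in nonincreasing order, beginning with $\max_ir_i$. They are nonnegative when the rewards are (GNA, Theorem 1). An *index policy* $u_G$ is any stationary policy which always activates a project of largest index.

From now on, the quantities in (3) depend on a level $\lambda\in[0,1]$ through $S=S_\lambda=\{i:G_i\le\lambda\}$.

**Lemma 2.** *For every state $i$,*

$$
r_i=\int_0^1(1-c_i)\,d\lambda=G_i-\int_{G_i}^1(A_i-1)\,d\lambda. \tag{4}
$$

*Conversely, if numbers $G_i\in[0,1]$ are prescribed and real rewards are defined by (4), then the $G_i$ are the indices.*

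*Proof.* Label the states in nondecreasing order of $G$. Put $S_j=\{1,\dots,j\}$, $y_{|E|}=G_{|E|}$ and $y_j=G_j-G_{j+1}\le0$ for $j<|E|$. As $A_i^E=1$, (4) says that $r_i=\sum_{l\ge i}A_i^{S_l}y_l$, which the output of the algorithm satisfies. Conversely, given these equations, the ratio maximised at stage $j$ is $\sum_{l=i}^jA_i^{S_l}y_l/A_i^{S_j}$. This is at most $y_j$, with equality for $i=j$. ∎

It follows that

$$
R^u=\frac1\delta-\int_0^1C^u\,d\lambda,\qquad\text{where}\quad C^u=C^u(\lambda)=\mathbb E\sum_{t\ge0}\beta^tc_m(t). \tag{5}
$$

At a single level, $v_i$ can be of order $\varepsilon/\delta$ on $S$. Its integral over levels is only of order $\varepsilon$.

**Corollary 1.** *For every state $i$,*

$$
\int_{G_i}^1v_i\,d\lambda\le\beta\varepsilon_i(1-r_i),\qquad G_i-r_i\le\beta,\qquad \int_{G_i}^1v_i\,d\lambda\le\varepsilon_iG_i+\varepsilon^2. \tag{6}
$$

*Proof.* Take all integrals over $[G_i,1]$. By Lemma 1(c) and (4), $\int b_i\le\beta\int A_i=\beta(1-r_i)$. The first two claims follow because $v_i=\varepsilon_ib_i$ and $A_i-1\le b_i$. Also $b_i=A_i-1+v_i$, so $\int v_i=\varepsilon_i(G_i-r_i+\int v_i)$, which gives the third. ∎

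## 3. Policy evaluation at a fixed level

Fix $\lambda$. At epoch $t$, let $N_t$ be the number of passive projects in $U$, and put

$$
q_t=\sum_{n\text{ passive, in }U}A_n,\qquad s_t=\sum_{n\text{ passive, in }S}v_n,\qquad F_t=\prod_{n=1}^Nw_n .
$$

By (3),

$$
V_n(t)-\beta\mathbb E_tV_n(t+1)=
\begin{cases}1-c_n,& n\text{ active},\\ A_n,& n\text{ passive, in }U,\\ 0,& n\text{ passive, in }S.\end{cases} \tag{7}
$$

Summing over projects and discounted time gives the conservation law of GNA, Lemma 1:

$$
C^u=\frac{1-\sum_nv_n(0)}{\delta}+\mathbb E\sum_{t\ge0}\beta^tq_t. \tag{8}
$$

When $\varepsilon=0$, $F_t$ is the product in Whittle's (1980) formula for the optimal reward. Brown and Smith (2013) use that formula as a bound for bandit superprocesses. Here we measure its drift under passive movement. Let $\Pi=\prod_{n\ne m}w_n$ and $\Pi'=\prod_{n\ne m}(P^0w)_n$. By Lemma 1(a),

$$
D_t:=\delta c_m+\beta\mathbb E_tF_{t+1}-F_t=\beta(Pw)_m(\Pi'-\Pi)+\delta c_m(1-\Pi). \tag{9}
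$$

Let $T=T_\lambda$ be the first epoch at which every project is in $S$. Summing (9) before $T$, and applying (8) from $T$ onwards, we obtain

$$
C^u=\frac{F_0}\delta+\frac1\delta\mathbb E\sum_{t<T}\beta^tD_t-\frac1\delta\mathbb E\,\beta^T\Big\{F_T-1+\sum_nv_n(T)\Big\}+Q^u, \tag{10}
$$

where $Q^u=\mathbb E\sum_{t\ge T}\beta^tq_t\ge0$. Bonferroni's inequalities give

$$
0\le F_t-1+\sum_nv_n\le\sum_{n<l}v_nv_l. \tag{11}
$$

**Lemma 3.** (Policy evaluation.) *For every policy $u$ and every index policy $u_G$,*

$$
C^u\ge \frac{F_0}\delta-\mathbb E\sum_{t\ge0}\beta^ts_t, \tag{12}
$$

$$
C^{u_G}\le\frac{F_0}\delta+\mathbb E\sum_{t\ge0}\beta^t\{\beta\varepsilon N_t+(1+\rho)s_t\}, \tag{13}
$$

*each expectation being taken under the policy concerned.*

*Proof.* For numbers in $[0,1]$ we have $\prod x_n-\prod x'_n\le\sum(x_n-x'_n)^+$. Hence, by Lemma 1,

$$
-\delta s_t/\beta\le\Pi'-\Pi\le\delta\varepsilon N_t .
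$$

Thus $D_t\ge-\delta s_t$, and summing (9) over all epochs proves (12).

Under $u_G$ we have $c_m=0$ before $T$, so that $D_t\le\delta\beta\varepsilon N_t$ there. By (10) and (11), it remains to prove that $Q^{u_G}\le(1+\rho)\mathbb E\sum_{t\ge T}\beta^ts_t$.

For $t\ge T$, call a project *marked* if it is in $U$ and its latest entry to $U$ was made while passive. An active entry can occur only from an epoch at which all projects are in $S$. Therefore at most one project in $U$ is unmarked. If such a project is passive, it contributes at most 1 to $q_t$, and the active project is then marked. By (7), in every case,

$$
q_t\le\sum_{n\text{ marked at }t}\{V_n(t)-\beta\mathbb E_tV_n(t+1)\}.
$$

Let $Z_t$ be the sum of $V_n(t)$ over the marked projects. A passive project in state $i\in S$ contributes to $\beta\mathbb E_tZ_{t+1}$ at most

$$
\beta\varepsilon_i(PV)_i=(1+\beta\varepsilon_i/\delta)v_i\le(1+\rho)v_i .
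$$

No other unmarked project can be marked at $t+1$. Hence $q_t\le Z_t-\beta\mathbb E_tZ_{t+1}+(1+\rho)s_t$. Since $Z_T=0$, a discounted summation from $T$ completes the proof. ∎

## 4. On the reward suboptimality of the index policy

**Theorem 1.** (A bound at all speeds.) *For every dual speed model with rewards in $[0,1]$,*

$$
R^{\rm opt}-R^{u_G}\le\frac{(N-1)\beta\varepsilon}{1-\beta}\left(2+\beta+\frac{\beta\varepsilon}{1-\beta}\right).
$$

*Proof.* Apply (12) to an optimal policy, and integrate (12) and (13) over $\lambda$. Neither policy depends on $\lambda$, so we may integrate inside the expectations. By (6), $\int_0^1s_t\,d\lambda\le k\beta\varepsilon$. A passive project in state $i$ contributes to the integral of the braces in (13) at most

$$
\beta\varepsilon G_i+(1+\rho)\beta\varepsilon(1-r_i)\le\beta\varepsilon(1+\beta+\rho).
$$

The result follows from (5). ∎

**Remark 1.** Since $2+\beta+\rho\le2/\delta$, this bound never exceeds the first term of (1) alone. Its ratio to that term is at most $(3\delta+\varepsilon)/2$.

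### 4.1. A common construction for all policies

To obtain the best constant, we must compare policies on the same sample paths. Give the projects independent paths $Y_n(0),Y_n(1),\dots$, each a Markov chain with matrix $P$. At every epoch the active project takes one *step* along its path. The passive projects receive, in numerical order, $k$ fresh independent uniform variables on $[0,1]$. A passive project in state $i$ takes a step if its variable is below $\varepsilon_i$. This reproduces (2).

Let $\kappa_t-1$ be the number of uniform variables at epoch $t$ which are below $\varepsilon$. The $\kappa_t$ are independent of each other and of the paths, and have mean $1+k\varepsilon$. At most $\kappa_t$ steps occur at epoch $t$. The history at $t$ includes the earlier uniform variables. Define

$$
\tau_n=\min\{s\ge0:Y_n(s)\in S_\lambda\},\qquad T^*=T^*_\lambda=\sum_n\tau_n,\qquad \sigma=\min\{t:\kappa_t>1\}.
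$$

None of these depends on the policy, and $\mathbb E\beta^\sigma\le k\varepsilon/\delta$.

### 4.2. The first-order term

**Theorem 2.** (First-order evaluation.) *There is a finite constant $B(N,\beta)$, depending on $N$ and $\beta$ only, such that for every dual speed model with rewards in $[0,1]$,*

$$
R^{\rm opt}-R^{u_G}\le(N-1)\,\varepsilon\,R^{u_G}+B(N,\beta)\,\varepsilon^2 .
$$

*Proof.* All implied constants depend only on $N$ and $\beta$. As the loss is at most $1/\delta$, we may assume that $\varepsilon$ is small in terms of $N$ and $\beta$. We have $w=\beta Pw$ on $U$ and $w=1-O(\varepsilon)$ on $S$. If $\tau$ is the hitting time of $S$ for a $P$-chain started at $i$, optional stopping gives

$$
w_i=\mathbb E\beta^\tau+O(\varepsilon). \tag{14}
$$

*Step 1: before $T$.* Put $g_i=\varepsilon_i$ on $U$ and $g_i=-v_i$ on $S$. Let $\bar g_t=\sum_{n\ne m}g_n=O(\varepsilon)$ and

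$$
J^u=\mathbb E\sum_{t<T^*}\beta^{T^*-1}\bar g_t .
$$

We claim that, for every $u$,

$$
C^u\ge F_0/\delta+J^u-O(\varepsilon^2),\qquad C^{u_G}\le F_0/\delta+J^{u_G}+Q^{u_G}+O(\varepsilon^2). \tag{15}
$$

By Lemma 1, $(P^0w)_i=w_i(1+\delta g_i/\beta)+O(\varepsilon^2)$. Consider $t<T$. If the active project is in $U$, then (9) gives

$$
D_t/\delta=F_t\bar g_t/\beta+O(\varepsilon^2).
$$

Otherwise, call $t$ a *violation*. In that case $c_m\ge1$ and $\Pi\le\beta$, so

$$
D_t/\delta\ge\delta-O(\varepsilon)\ge F_t\bar g_t/\beta+\delta/2 .
$$

Let $\nu$ be the first violation. Under $u_G$ we have $\nu=\infty$.

On the event $\{t\le\sigma\wedge\nu\}$, which is known at $t$, every epoch before $t\wedge T$ has produced exactly one step, taken from $U$. On this event, $t<T$ if and only if $t<T^*$. When these hold, $T^*-t$ is the sum of the conditionally independent remaining hitting times, so (14) gives $\beta^tF_t=\mathbb E_t\beta^{T^*}+O(\varepsilon\beta^t)$. Bounding each later term by $O(\varepsilon\beta^t)$, we obtain

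$$
\Big|\mathbb E\sum_{t<T}\beta^{t-1}F_t\bar g_t-J^u\Big|\le O(\varepsilon^2)+O(\varepsilon)\,\mathbb E\beta^\nu .
$$

For small $\varepsilon$, the last term is at most the amount $(\delta/2)\mathbb E\beta^\nu$ contributed by the first violation. The braces in (10) are $O(\varepsilon^2)$ by (11). This proves (15).

*Step 2: after $T$.* Work under $u_G$. Let $\Xi(t)=\mathbb E_t\sum_{s\ge t}\beta^{s-t}q_s$. Applying (8), (11) and (13) from the state at $t$ gives

$$
\Xi(t)\le\delta^{-1}\sum_{n<l}v_n(t)v_l(t)+O(\varepsilon).
$$

In particular, $\Xi(T)=O(\varepsilon)$. The event $\{\sigma<T\}$ therefore contributes $O(\varepsilon)\mathbb E\beta^\sigma=O(\varepsilon^2)$ to $Q^{u_G}$.

On $\{T\le t\le\sigma\}$ all passive projects are in $S$, because a project entering $U$ has done so actively and remains active until it leaves. Thus $q_t=0$ there, and the rest of $Q^{u_G}$ equals $\mathbb E[\mathbf 1\{T\le\sigma\}\beta^{\sigma+1}\Xi(\sigma+1)]$. On the same event, for distinct passive projects $n$ and $l$,

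$$
\mathbb E_t[\mathbf 1\{\sigma=t\}v_n(t+1)]\le\varepsilon_n(Pv)_n+k\varepsilon v_n=\delta v_n/\beta+O(\varepsilon^2),
$$

$$
\mathbb E_t[v_n(t+1)v_l(t+1)]=v_nv_l/\beta^2=O(\varepsilon^2).
$$

The active project moves independently of the passive projects and the uniform variables. Hence

$$
Q^{u_G}\le\mathbb E\sum_{T\le t\le\sigma}\beta^t(Pv)_m\,s_t+O(\varepsilon^2). \tag{16}
$$

*Step 3: integration over levels.* The variable $T^*_\lambda$ is a nonincreasing, right-continuous step function of $\lambda$, with $T_1^*=0$. Define

$$
\mu_t=\min\{\lambda\in[0,1]:T^*_\lambda\le t\},\qquad f_t=\sup_{0\le\lambda<\mu_t}\beta^{T_\lambda^*-1},\qquad I_t=\int_0^{\mu_t}\beta^{T^*_\lambda-1}d\lambda,
$$

with $f_t=0$ if $\mu_t=0$. These variables do not depend on the policy, and $f_t\le\beta^t$. For every state $i$,

$$
\varepsilon(I_t-\mu_tf_t)-\varepsilon^2\beta^t\le\int_0^{\mu_t}\beta^{T^*_\lambda-1}g_i\,d\lambda\le\varepsilon I_t .
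$$

The upper bound holds because $g_i\le\varepsilon$. If $G_i\ge\mu_t$, the lower bound holds because the integral is nonnegative and $I_t\le\mu_tf_t$. If $G_i<\mu_t$, the last inequality of (6) shows that the integral is at least

$$
-\varepsilon_i\int_0^{G_i}\big(f_t-\beta^{T^*_\lambda-1}\big)\,d\lambda-\varepsilon^2f_t,
$$

which again suffices. Summing over passive projects and epochs yields

$$
\int_0^1(J^{u_G}-J^u)\,d\lambda\le k\varepsilon\,\mathbb E\sum_t\mu_tf_t+O(\varepsilon^2). \tag{17}
$$

Next consider (16) on $\{t\le\sigma\}$. By Step 1, $T_\lambda\le t$ exactly when $\lambda\ge\mu_t$. So $\mu_t$ is known at $t$, and by Step 2 every passive index is at most $\mu_t$. From (6),

$$
\int_{\mu_t}^1s_t\,d\lambda\le k(\varepsilon\mu_t+\varepsilon^2).
$$

Fix $\lambda\ge\mu_t$, and let $\tau'\ge1$ be the least positive number of further steps after which the path of project $m$ is in $S_\lambda$. If $\lambda'<\mu_t$, then project $m$ is currently outside $S_{\lambda'}\subseteq S_\lambda$, so that $T^*_{\lambda'}\ge t+\tau'$. Thus $f_t\le\beta^{t+\tau'-1}$, and (14) gives

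$$
\beta^t(Pv)_m\le\beta^t-\mathbb E_tf_t+O(\varepsilon\beta^t).
$$

Consequently,

$$
\int_0^1Q^{u_G}d\lambda\le k\varepsilon\,\mathbb E\sum_t\mu_t(\beta^t-f_t)+O(\varepsilon^2). \tag{18}
$$

The terms in $f_t$ cancel when (17) and (18) are added. By (5) and (15),

$$
R^{\rm opt}-R^{u_G}\le k\varepsilon\,\mathbb E\sum_t\beta^t\mu_t+O(\varepsilon^2).
$$

Finally, (14), (13) and (5) give

$$
\mathbb E\sum_t\beta^t\mu_t=\int_0^1\frac{1-\mathbb E\beta^{T^*_\lambda}}{\delta}\,d\lambda=\int_0^1\frac{1-F_0}\delta\,d\lambda+O(\varepsilon)\le R^{u_G}+O(\varepsilon).\qquad∎
$$

## 5. Lower bounds

Let $\Gamma(N,\beta,\varepsilon)$ be the supremum of $R^{\rm opt}-R^{u_G}$ over all finite models with rewards in $[0,1]$ and speeds at most $\varepsilon$, all initial states and all index policies. It is nondecreasing in $\varepsilon$.

Our examples prescribe the indices and recover the rewards from Lemma 2. They use ties only for convenience. Separating tied indices slightly, in the stated order of priority, changes the rewards arbitrarily little.

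**Example 1.** Fix $p\in(0,1)$ and put $\theta=\beta p/(\delta+\beta p)$. Each project has its own copies of two absorbing states, 2 and 3. Project 1 starts in state 0, which has speed 0. A step from there leads to state 3 with probability $p$, and otherwise back to state 0. Every other project starts in a copy of state 1, which has speed $\varepsilon$. A step from there leads to state 3 with probability $p$, and otherwise to state 2.

Prescribe $G_3=1$ and $G_0=G_1=G_2=\theta$. Only levels $\lambda\in[\theta,1)$ contribute to (5), and for these

$$
A_0=1+\frac{\beta p}\delta=\frac1{1-\theta},\qquad A_1=A_0-\frac{\beta p\varepsilon}{\delta(\delta+\beta\varepsilon)},\qquad A_2=1 .
$$

The rewards are $r_3=1$ and $r_i=1-(1-\theta)A_i\in[0,1]$ for $i\le2$.

A project left passive from state 1 reaches state 3 by time $t$ with probability $z_t=p\{1-(1-\varepsilon)^t\}$, and $p\varepsilon t(1-\varepsilon t/2)\le z_t\le p\varepsilon t$. Let $u_G$ break ties in favour of project 1. Then

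$$
C^{u_G}=A_0\sum_{t\ge0}\beta^t(1-p)^t(1-z_t)^k\ge\frac{1-k\varepsilon(1-p)\theta}{\delta}.
$$

Let $u$ activate a project in state 3 if there is one, and project 2 otherwise. Suppose that $\eta:=\varepsilon(1+kp)/\delta\le1$. We have

$$
(1-z_t)^{k-1}\le1-(k-1)p\varepsilon t\{1-\varepsilon t(1+kp)/2\},
$$

while $\sum t\beta^t=\beta/\delta^2$, $\sum t^2\beta^t\le2\beta/\delta^3$ and $(\delta+\beta\varepsilon)^{-1}\ge(1-\eta)/\delta$. Therefore

$$
C^u=A_1+(1-p)\sum_{t\ge1}\beta^t(1-z_t)^{k-1}\le\frac1\delta-\frac{k(1-p)\beta p\varepsilon(1-\eta)}{\delta^2}.
$$

Since $(1-\theta)\beta p/\delta=\theta$, we conclude that

$$
\Gamma(N,\beta,\varepsilon)\ge(1-\theta)(C^{u_G}-C^u)\ge\frac{k\varepsilon}{\delta}(1-p)\,\theta\,(\theta-\eta). \tag{19}
$$

A second effect appears when $\varepsilon$ is much larger than $\delta$. Passive steps can repeatedly return a project to contention, so that the index policy keeps investing in projects whose rewards it never collects. Appendix A contains a construction of this kind, which proves the following.

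**Lemma 4.** *There are absolute constants $x_0\ge2$ and $\gamma_0>0$ with the following property. If $\beta\ge\frac12$, $x:=\varepsilon/\delta\ge x_0$ and $k\varepsilon x\le\log x$, then*

$$
\delta\,\Gamma(N,\beta,\varepsilon)\ge\gamma_0\,k\varepsilon x/\log x .
$$

**Theorem 3.** (Worst-case loss of the index policy.) *Let $N\ge2$.*

(a) *For every $\beta\in(0,1)$,*

$$
(N-1)\frac{(1-\sqrt\delta)\beta^2}{(\beta+\sqrt\delta)^2}\le\liminf_{\varepsilon\downarrow0}\frac{\delta\,\Gamma}{\varepsilon}\le\limsup_{\varepsilon\downarrow0}\frac{\delta\,\Gamma}{\varepsilon}\le N-1 .
$$

*In particular, the coefficient $N-1$ in Theorem 2 cannot be replaced by a smaller number independent of $\beta$.*

(b) *There is an absolute constant $\gamma>0$ such that, for $\frac12\le\beta<1$ and $0<\varepsilon\le1$,*

$$
\gamma\min\Big\{1,\frac{(N-1)\varepsilon\rho}{\log(1+\rho)}\Big\}\le\delta\,\Gamma\le\min\{1,\,3(N-1)\varepsilon(1+\rho)\}.
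$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and $0\le R^u\le1/\delta$. For the lower bound in (a), take $p=\sqrt\delta$ in (19).

For (b), note that $\psi=k\varepsilon\rho/\log(1+\rho)$ increases continuously from 0 with $\varepsilon$. By monotonicity of $\Gamma$, it suffices to bound $\delta\Gamma/\psi$ below when $\psi\le\frac14$. In this case $k\varepsilon\le\frac14$. Put $x=\varepsilon/\delta$, so that $x/2\le\rho\le x$.

If $x\le x_0$, apply (19) with $p=\delta$ and with speed $\varepsilon/(12x_0)$. Then $\theta\ge\frac13$, $\eta\le\frac16$ and $1-p\ge\frac12$. Hence $\delta\Gamma\ge k\varepsilon/(432x_0)$, while $\psi\le k\varepsilon(1+x_0)$.

If $x>x_0$, then $k\varepsilon x\le2\psi\log(1+\rho)\le\log x$. Lemma 4 applies, and $\psi\le k\varepsilon x/\log x$. ∎

## 6. The Gittins index policy

Let $u_G^0$ be an index policy computed as if all speeds were zero, but operated in the system with the true speeds. The next proof adapts the prevailing charge argument of Weber (1992), treating passive steps as extra processing capacity.

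**Theorem 4.** (Evaluation of the Gittins index policy.) *For every dual speed model with nonnegative rewards,*

$$
R^{\rm opt}\le\{1+(N-1)\varepsilon\}\,R^{u_G^0}.
$$

*Proof.* Scale the rewards into $[0,1]$. In this proof, $S$, $V$, $c$, $\tau_n$, $T$ and $T^*$ are built from the zero-speed indices and coefficients. Thus $V=0$ on $S$. The function $1-c=V-\beta PV$ equals 1 on $U$ and integrates over $\lambda$ to $r$. With the construction of Section 4.1, put

$$
\Sigma_t=\sum_{s<t}\kappa_s,\qquad H(\lambda)=\sum_t\beta^t\,\mathbb P(\Sigma_t<T^*).
$$

Take any policy $u$, and let $t_n(s)\le\infty$ be the epoch at which project $n$ steps from $Y_n(s)$. Paying rewards for passive steps as well can only increase the total, so

$$
R^u\le\int_0^1\mathbb E\sum_{n,s}\beta^{t_n(s)}(V-\beta PV)_{Y_n(s)}\,d\lambda .
$$

Whether a step is taken does not depend on its destination. The terms with $s\ge\tau_n$ therefore have total expectation

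$$
\mathbb E\sum_{s\ge\tau_n}\beta^{t_n(s)}\big(V_{Y_n(s)}-\beta V_{Y_n(s+1)}\big)\le0,
$$

where we use $t_n(s+1)\ge t_n(s)+1$, $V\ge0$ and $V_{Y_n(\tau_n)}=0$. The remaining steps are each worth 1. There are at most $T^*$ of them, and at most $\kappa_t$ occur at epoch $t$. Their discounted number is thus at most $\sum_t\beta^t\kappa_t\mathbf 1\{\Sigma_t<T^*\}$. As $\kappa_t$ is independent of $(\Sigma_t,T^*)$,

$$
R^u\le(1+k\varepsilon)\int_0^1H\,d\lambda .
$$

Under $u_G^0$, $c_m$ is nonzero only at epochs when all projects are in $S$. Let $t$ be such an epoch and $t'\le\infty$ the next. Then $c_m=\mathbb E_t\sum_{s<\tau'}\beta^s$, where $\tau'\ge1$ is the number of steps that project $m$ needs to be in $S$ again. Since $t'-t\ge\tau'$, the epochs $t,\dots,t'-1$ make a nonnegative expected contribution to $\sum_t\beta^t(1-c_m)$. Hence

$$
R^{u_G^0}\ge\int_0^1\sum_t\beta^t\,\mathbb P(t<T)\,d\lambda\ge\int_0^1H\,d\lambda,
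$$

because $T\le t$ implies $\Sigma_t\ge T^*$. ∎

**Remark 2.** Fix $N$ and let $\beta\to1$. By Theorem 3(b), the normalised worst-case loss $\delta\Gamma$ of Whittle's policy vanishes when $\varepsilon=o(\sqrt\delta)$. The first term of (1) gives this only for $\varepsilon=o(\delta)$. When $\varepsilon=\sqrt{\delta\log(1/\delta)}$, $\delta\Gamma$ stays bounded away from zero. At that speed, by Theorem 4, the Gittins index policy is still asymptotically optimal, uniformly over the class.

## Appendix A. Proof of Lemma 4

Take $x_0$ sufficiently large, and set

$$
K=\lceil18\log x\rceil,\quad d=\lfloor x\rfloor,\quad L=\lfloor x/K\rfloor,\quad W=\lceil2K/\varepsilon\rceil,\quad M=\lceil1/(k\delta)\rceil,\quad h=kd\delta .
$$

Then $36\le K\le d$ and $k\delta\le1$. The hypotheses also give

$$
kd\le\frac K{18\varepsilon},\qquad h\le k\varepsilon,\qquad \frac{k\varepsilon x}{4K}\le Lh\le\frac1{18},\qquad L(d+K)+M\le\frac3{k\delta}. \tag{20}
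$$

*The model.* Every path is a deterministic sequence of distinct states ending in an absorbing state. All speeds are zero, except at the *gates* defined below, where the speed is $\varepsilon$.

Project 1 is the *leader*. For $j=0,\dots,L-1$ in turn, stage $j$ of its path consists of:

- $kd$ *climbing* states, with indices $jh+\delta s$ for $s=0,\dots,kd-1$;
- $W$ *holding* states, with index $(j+1)h$.

It ends in a further holding state, which is absorbing and has index $Lh$.

The other $k$ projects are *followers*. Stage $j$ of a follower's path consists of:

- $d$ climbing states, with indices $jh+k\delta s$ for $s=0,\dots,d-1$;
- $K$ gates, with index $jh$.

After stage $L-1$ come $M$ *plateau* states of index $Lh$, and then an absorbing state of index 0.

Ties are broken in the following order of decreasing priority: holding states; followers' climbing and plateau states; the leader's climbing states; gates; followers' absorbing states.

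*The rewards.* Define these by (4). By (20), $V_i\le3/(k\delta)$ in every follower state. Also, $V_i=0$ if the path from $i$ meets a zero-speed state of $S$ before it meets $U$. For $\lambda\ge G_i$, Lemma 1(c) now gives the following bounds.

| State $i$ | Upper bound on $A_i-1$ | $A_i=1$ once $\lambda-G_i$ reaches |
|---|---|---|
| leader, climbing | $1/\delta$ | $\delta$ |
| follower, climbing | $3/(k\delta)$ | $k\delta$ |
| gate | $3/(k\varepsilon)$ | $h\le k\varepsilon$ |

In every other state, $A_i=1$ for $\lambda\ge G_i$. Hence all rewards lie in $[-3,1]$.

*A likely event.* Attach to each gate an independent geometric variable of mean $1/\varepsilon$, giving the number of passive epochs needed to leave it. Let $\zeta$ be the sum of these variables over the $K$ gates of one stage. Markov's inequality, applied to $2^{\xi}$ and $2^{-\xi}$ for the appropriate binomial variables $\xi$, gives

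$$
\mathbb P\{\zeta<K/(2\varepsilon)\}\le2^{-K}e^{K/2}\le x^{-3},\qquad \mathbb P\{\zeta>W\}\le2^Ke^{-K}\le x^{-3}.
$$

Call a follower *good* if $K/(2\varepsilon)\le\zeta\le W$ in each of its stages, and *bad* otherwise. Each follower is bad with probability at most $2x^{-2}$. With probability at least $\frac12$, therefore, at most $4kx^{-2}$ are bad. We work on this event.

At least $k/2$ followers are then good. By (20), the total number $\ell$ of nonabsorbing states of bad followers satisfies $\ell\le12/(\varepsilon x)\le K/(3\varepsilon)$. Consequently,

$$
2kd+\ell<K/(2\varepsilon). \tag{21}
$$

A follower's absorbing state is never activated, so bad followers occupy the server for at most $\ell$ epochs in all.

*The course of the index policy.* We show by induction that, when the leader arrives at the first state of stage $j$, every good follower is in the first state of its own stage $j$. For $j=L$, these states are understood to be the leader's absorbing state and the first plateau state.

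The claim holds for $j=0$. Suppose that it holds for some $j<L$. By the priority order, all good followers complete their stage-$j$ climbs before the leader takes a step. Their stage-$j$ gates rank below all remaining states of the leader, and so can be passed only passively. This takes at least $K/(2\varepsilon)$ epochs.

In the meantime, until the leader reaches its holding states, each epoch goes to one of the $2kd$ or fewer climbing steps just described, or to a bad follower. By (21), the leader starts holding before any good follower has cleared its gates.

Holding lasts at least $W$ epochs, so every good follower clears its gates by the time it ends. Each then waits in the next state, which has speed zero and ranks below the holding states. This completes the induction.

Each stage takes at most $2kd+\ell+W\le3K/\varepsilon$ epochs. The leader is thus absorbed by time $3LK/\varepsilon\le3/\delta$, and is active thereafter. Every good follower then stays forever in its first plateau state. For $\lambda<Lh$, Lemma 1(b) shows that it contributes to $q_t$ at least

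$$
v_n\ge1-\beta^M\ge1-e^{-1/k}\ge1/(2k).
$$

Hence $q_t\ge\frac14$ at all such times and levels.

*The loss.* The policy which always activates the leader keeps every follower in its initial state, of index 0. It therefore has $q_t=0$ at all levels. By (5) and (8), and since $\beta^{1/\delta}\ge\frac14$ for $\beta\ge\frac12$,

$$
R^{\rm opt}-R^{u_G}\ge\frac12\cdot\frac{Lh}{4}\cdot\frac{\beta^{3/\delta}}{\delta}\ge\frac{Lh}{512\,\delta}.
$$

Replacing $r$ by $(r+3)/4$ brings the rewards into $[0,1]$ and divides the loss by 4. The lower bound on $Lh$ in (20) completes the proof. ∎

## References

BERTSIMAS, D. AND NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multi-armed bandit problems: a polyhedral approach to indexable systems. *Math. Operat. Res.* **21**, 257–306.

BROWN, D. B. AND SMITH, J. E. (2013). Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Operat. Res.* **61**, 644–665.

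GHOSH, A., NAGARAJ, D., JAIN, M. AND TAMBE, M. (2023). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. In *Proc. AAMAS 2023*. arXiv:2211.00112.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. B* **41**, 148–177.

GLAZEBROOK, K. D., NIÑO-MORA, J. AND ANSELL, P. S. (2002). Index policies for a class of discounted restless bandits. *Adv. Appl. Prob.* **34**, 754–774.

GUHA, S., MUNAGALA, K. AND SHI, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM* **58**, Article 3.

NIÑO-MORA, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Prob.* **33**, 76–98.

NIÑO-MORA, J. (2023). Markovian restless bandits and index policies: a review. *Mathematics* **11**, 1639.

PAPADIMITRIOU, C. H. AND TSITSIKLIS, J. N. (1999). The complexity of optimal queueing network control. *Math. Operat. Res.* **24**, 293–305.

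VERLOOP, I. M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Prob.* **26**, 1947–1995.

WEBER, R. R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Prob.* **2**, 1024–1033.

WEBER, R. R. AND WEISS, G. (1990). On an index policy for restless bandits. *J. Appl. Prob.* **27**, 637–648.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. B* **42**, 143–149.

WHITTLE, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* **25A**, 287–298.
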